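\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Chat}{\widehat{C}}
\newcommand{\Cplug}{\widehat{C}_{\mathrm{plug}}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{prop}{Proposition}

\title{The exact price of local validity for parametric prediction regions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A prediction region is locally valid if it has the nominal coverage in each of $K$ bins of the predictor space, whatever the distribution of the data. We determine how close such a region can be to the minimal length region when a parametric model is correct. The loss is the largest symmetric difference over the predictor space, and it must be controlled with probability $1-O(n^{-\lambda})$. Let $K=n^{\kappa+o(1)}\to\infty$ with $K\log n=o(n)$. When $2\lambda>1-\kappa$, the smallest attainable loss is
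\[
\Gamma\big\{\sqrt{2(\kappa+\lambda)}-\sqrt{1-\kappa}+o(1)\big\}\sqrt{K\log(n)/n}
\]
for an explicit constant $\Gamma$. When $2\lambda<1-\kappa$, the loss drops to the parametric rate $\sqrt{\log(n)/n}$ in every dimension $d$. The regions that attain these bounds are valid in finite samples on every box whose sides are at least one bin width. The lower bounds apply to all locally valid regions, conformal or not. The bin width $(\log(n)/n)^{1/d}$ is a sharp threshold: above it the loss can be $O_P(n^{-1/2})$, and at or below it no locally valid region is uniformly consistent. These results sharpen, and in part correct, the main theorem of Eck and Crawford (2019). We verify our assumptions for Gaussian, Gamma and inverse Gaussian regression.
\end{abstract}

\section{Introduction}

Conformal prediction \citep{vovk2005} turns an iid sample $(X_1,Y_1),\ldots,(X_n,Y_n)$ into a region $\Chat$ whose coverage does not rely on any model. \citet{lei2014} asked that the guarantee hold within each cell of a partition $A_1,\ldots,A_K$ of the predictor space,
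\begin{equation}\label{local}
\Prob\{Y_{n+1}\in\Chat(X_{n+1})\mid X_{n+1}\in A_j\}\ge1-\alpha .
\end{equation}
They measured efficiency by the distance to the minimal length region $C_P$,
\begin{equation}\label{loss}
L(\Chat)=\sup_{x}\nu\{\Chat(x)\,\triangle\,C_P(x)\},
\end{equation}
where $\nu$ is Lebesgue measure.

\citet{eck2019} took up this problem for parametric models, using the fitted density as the conformity measure within bins. Their main theorem states that, under a correct model with $d$ predictors, the loss is of order $\sqrt{\log(n)/n}\vee(\log(n)/n)^{1/d}$ with probability $1-O(n^{-\lambda})$. For a second region they give the rate $\sqrt{\log(n)/n}$ in all dimensions, but without local validity. It is natural to ask how much accuracy local validity must cost.

We answer this question for the same loss and the same form of guarantee, up to a factor $1+o(1)$. Write
\[
r_n=\sqrt{\log(n)/n},\qquad \rho_n=\sqrt{K\log(n)/n},\qquad
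\Gamma=\max_x\frac{\sqrt{\alpha(1-\alpha)}}{t_x\sqrt{p_X(x)}},
\]
where $p_X$ is the density of the predictors and $t_x$ is the density level that defines $C_P(x)$. Suppose that $K=n^{\kappa+o(1)}\to\infty$ and $\rho_n\to0$. The smallest bound on $L(\Chat)$ that a locally valid region can meet with probability $1-O(n^{-\lambda})$ is
\begin{equation}\label{summary}
\begin{cases}
\Gamma\big\{\sqrt{2(\kappa+\lambda)}-\sqrt{1-\kappa}+o(1)\big\}\,\rho_n, & 2\lambda>1-\kappa,\\[2pt]
O(r_n), & 2\lambda<1-\kappa .
\end{cases}
\end{equation}
The rate therefore jumps by a factor $\sqrt K$ at a critical confidence level. If one region must attain the rate $\rho_n$ for all $\lambda$ at once, the optimal constant is instead $\Gamma\sqrt{2(\kappa+\lambda)}$, and a split conformal region attains it. We also determine the tradeoff between these two cases.

Our regions satisfy more than \eqref{local}. They are valid on every axis-parallel box whose sides are at least one bin width, wherever the box is placed. The lower bounds use only \eqref{local}, so the stronger guarantee costs nothing to first order.

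The lower bounds also show that the theorem of \citet{eck2019} cannot hold at the bin widths specified there, for their region or for any other. Section~\ref{sec:lower} gives the details. We know of no earlier exact constant for \eqref{loss} under distribution-free validity, and no earlier account of the transition in \eqref{summary}. Section~\ref{sec:existing} describes the closest work and the techniques that we borrow.

\section{Background}

\subsection{Notions of finite sample validity}

Let $\X=[0,1]^d$, $0<\alpha<1$, $q=1-\alpha$ and $\sigma^2=\alpha q$. A prediction region assigns a set $\Chat(x)\subseteq\R$ to each $x\in\X$. It may depend on a sample of size $n\ge2$ and on independent auxiliary randomness, and $\ind{y\in\Chat(x)}$ is jointly measurable in all of its arguments. Let $w=w_n$ be a bin width with $1/w$ an integer. Partition $\X$ into $K=w^{-d}$ cubes $A_1,\ldots,A_K$ of side $w$, and put $m=n/K$.

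\begin{defn}[local validity]
A region is \emph{valid on} $A\subseteq\X$ if
$\Prob\{Y_{n+1}\in\Chat(X_{n+1})\mid X_{n+1}\in A\}\ge q$
under iid sampling from every distribution on $\X\times\R$ that gives $A$ positive probability. It is \emph{locally valid} if it is valid on each of $A_1,\ldots,A_K$.
\end{defn}

\begin{defn}[box validity]
A box is a product of $d$ subintervals of $[0,1]$, each open, closed or half open. A region is \emph{box valid} if it is valid on every box whose sides all have length at least $w$.
\end{defn}

Box validity implies local and marginal validity. Let $\B$ be the class of boxes whose sides all have length in $[w,2w]$. A box with sides at least $w$ is a finite disjoint union of members of $\B$, and validity passes to disjoint unions. It is therefore enough to check validity on $\B$.

\subsection{Notions of efficiency}

Let $\{p_{\psi'}(y|x):\psi'\in\Psi\}$, $\Psi\subseteq\R^r$, be a model of conditional densities. Efficiency is assessed under a distribution $P$ whose conditional density $p_\psi$ lies in the model. The minimal length region is $C_P(x)=\{y:p_\psi(y|x)\ge t_x\}$, where $t_x$ gives this set conditional probability $q$. We use outer probability if the loss \eqref{loss} is not measurable. Unless stated otherwise, the partition satisfies
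\begin{equation}\label{regime}
K\to\infty,\qquad\rho_n\to0,\qquad\log K/\log n\to\kappa\in[0,1].
\end{equation}

A bound that holds with probability $1-O(n^{-\lambda})$ says nothing about the exceptional event. The next definition measures how large the loss may be on that event.

\begin{defn}[overshoot]
A sequence of regions has \emph{overshoot at most} $\omega\ge0$ under $P$ if, for all $\omega'>\omega$ and all $\lambda'>0$,
\[
\Prob\{L(\Chat)\wedge1>n^{\omega'}\rho_n\}=O(n^{-\lambda'}).
\]
\end{defn}

Since $\rho_n=n^{-(1-\kappa)/2+o(1)}$, every sequence has overshoot at most $(1-\kappa)/2$. That value imposes no restriction. At the other extreme, a sequence that attains the rate $\rho_n$ for every $\lambda$ has overshoot $0$.

\section{Locally valid prediction for parametric models}

We use the highest density score of \citet{izbicki2022},
\[
s_{\psi'}(x,y)=\int p_{\psi'}(v|x)\ind{p_{\psi'}(v|x)\ge p_{\psi'}(y|x)}\,dv .
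\]
Each construction below supplies an estimate $\tilde\psi$ and a threshold $T_A\ge q$ for every $A\in\B$. The prediction region is then
\begin{equation}\label{region}
\Chat(x)=\{y:s_{\tilde\psi}(x,y)\le T(x)\},\qquad T(x)=\max\{T_A:x\in A\in\B\}.
\end{equation}
The threshold $T_A$ will depend on $A$ only through the observations that $A$ contains. Boxes cut out at most $(n+1)^{2d}$ subsets of the sample, so the maximum is over finitely many values. Throughout, $\hat\psi_n$ is an estimator based on $n$ observations that takes values in $\Psi$ for every data set.

\subsection{Local validity via two order statistics}\label{sec:two}

Let $\tilde\psi=\hat\psi_{n_0}$ be computed from the first $n_0=\lceil n/(2\sqrt K)\rceil$ observations. The remaining observations are used for calibration. Suppose that $N=N_A$ of them have their predictor in $A$. Let $S_{(1)}\le\cdots\le S_{(N)}$ be their ordered scores $s_{\tilde\psi}(X_i,Y_i)$, and put $S_{(N+1)}=\infty$. Set $T_A=\infty$ when $N=0$.

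The region $\Chat_0$ is \eqref{region} with the conformal threshold
\begin{equation}\label{Tzero}
T_A=\max\{q,\,S_{(\lceil(N+1)q\rceil)}\}.
\end{equation}

To improve on it, we use a deterministic threshold unless a low order statistic contradicts it. In that case we move to a conservative order statistic. Fix $\lambda>\omega>0$ and define
\[
\gamma_n=\min\{n^\omega\rho_n,\,1/\log n\},\qquad
l_N=\min\{N+1,\,\lceil(N+1)(q+\gamma_n)\rceil\}.
\]
Let $U_{(1)}\le\cdots\le U_{(N)}$ be uniform order statistics, with $U_{(N+1)}=1$. Let $k_N$ be the smallest $k\in\{1,\ldots,l_N\}$ for which
\begin{equation}\label{G}
G_{N,k}(p):=p\,\Prob(U_{(k)}\le p)+\E\big[U_{(l_N)}\ind{U_{(k)}>p}\big]\ge q
\quad\text{for all }p\in[0,q].
\end{equation}
The value $k=l_N$ qualifies, because $G_{N,l_N}(p)\ge\E U_{(l_N)}\ge q$. Finally, let $\xi_n=(1/K+\rho_n+1/\log n)^{1/8}$ and
\[
b_N=\sigma\sqrt{2\log(Kn^\lambda)/N}+\xi_n\rho_n,\qquad u_N=\max\{q,\,k_N/N+b_N\}.
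\]
The region $\Chat_{\lambda,\omega}$ is \eqref{region} with
\begin{equation}\label{Ttwo}
T_A=\begin{cases}u_N,& S_{(k_N)}\le u_N,\\ S_{(l_N)},& S_{(k_N)}>u_N.\end{cases}
\end{equation}
We write $\Chat_{\lambda,0}=\Chat_0$. Neither region is randomized.

\begin{lem}\label{lem:valid}
The regions $\Chat_0$ and $\Chat_{\lambda,\omega}$ are box valid for every $n$.
\end{lem}

\begin{proof}
Fix $A\in\B$. Condition on the first $n_0$ observations, on which calibration predictors lie in $A$, and on $X_{n+1}\in A$. The $N$ calibration scores and the test score are then iid, with distribution function $F$, say. Since $T(X_{n+1})\ge T_A$, the coverage is at least $\E F(T_A)$.

Represent the calibration scores as $F^{-1}(U_i)$ with $U_i$ uniform, so that $F(S_{(k)})\ge U_{(k)}$ for all $k$. For \eqref{Tzero} this gives $\E F(T_A)\ge\lceil(N+1)q\rceil/(N+1)\ge q$. For \eqref{Ttwo} we may assume $k_N\le N$, since otherwise $T_A=\infty$. Put $p=F(u_N)$. Then $S_{(k_N)}\le u_N$ exactly when $U_{(k_N)}\le p$, so $\E F(T_A)\ge G_{N,k_N}(p)$. If $p\le q$, apply \eqref{G}. If $p>q$, use $G_{N,k_N}(p)\ge p$.
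\end{proof}

The following assumptions on $P$ are needed only for efficiency.

\medskip\noindent{\bf Assumption 1}.
The density $p_X$ of $X$ is continuous and positive on $\X$.

\medskip\noindent{\bf Assumption 2}.
There is an $L_0$ such that $\sup_{x,y}|p_{\psi'}(y|x)-p_\psi(y|x)|\le L_0\|\psi'-\psi\|$ for all $\psi'\in\Psi$ near $\psi$.

\medskip\noindent{\bf Assumption 3}.
Let $H_x(t)=\Prob\{p_\psi(Y|x)\ge t\mid X=x\}$. There are a continuous function $x\mapsto t_x$ and positive constants $c_1,c_2,\varepsilon_0$ such that, for all $x$, we have $H_x(t_x)=q$, $t_x\ge2\varepsilon_0$, and
\[
c_1(t'-t)\le H_x(t)-H_x(t')\le c_2(t'-t)\qquad\text{for }t_x-\varepsilon_0\le t\le t'\le t_x+\varepsilon_0 .
\]

\noindent{\bf Assumption 4}.
For each $\lambda>0$ there is an $a_\lambda$ such that $\Prob(\|\hat\psi_n-\psi\|>a_\lambda r_n)=O(n^{-\lambda})$.

\medskip
Assumptions 1--3 parallel those of \citet{eck2019}. They are somewhat stronger in two respects: $p_X$ is continuous, and the margin condition is linear and holds at all levels near $t_x$. Assumption 4 is the conclusion of their Theorem 2. Section~\ref{sec:glm} verifies Assumptions 2--4 directly for generalized linear models. The density need not be symmetric or unimodal. Define
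\[
\zeta(\lambda,\omega)=\Gamma\big\{\sqrt{2(\kappa+\lambda)}-\sqrt{2\omega}\big\}.
\]

\begin{thm}\label{thm:upper}
Suppose that Assumptions 1--4 and \eqref{regime} hold. Let $0\le\omega\le(1-\kappa)/2$ and $\lambda>\omega$. Then $\Chat_{\lambda,\omega}$ has overshoot at most $\omega$, and for every $\zeta'>\zeta(\lambda,\omega)$,
\[
\Prob\Big[\sup_{x\in\X}\nu\{\Chat_{\lambda,\omega}(x)\triangle C_P(x)\}>\zeta'\rho_n\Big]=O(n^{-\lambda}).
\]
\end{thm}

{\bf Remarks}:
\begin{enumerate}
\item The proof is in the Appendix. The choice $\omega=(1-\kappa)/2$ gives the first line of \eqref{summary}. The construction requires no knowledge of $p_X$, $t_x$ or $\Gamma$.

\item The region $\Chat_0$ does not depend on $\lambda$, and it has constant $\Gamma\sqrt{2(\kappa+\lambda)}$ for every $\lambda$. The proof also gives it the rate $\rho_n$ when $K$ is bounded. Taking $K=1$ yields marginal validity at rate $r_n$.

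\item The gain from \eqref{Ttwo} is of first order. For $K\asymp\sqrt n$ and $\lambda=1$, the constant falls from $1.73\,\Gamma$ to $1.02\,\Gamma$. Suppose that some distribution undercovers by order $\rho_n$ at the threshold $u_N$. The conservative threshold adds coverage of order $\gamma_n$, so the deficit is repaid if it is detected with probability about $\rho_n/\gamma_n=n^{-\omega+o(1)}$. A test that needs so little power can be moved by $\sqrt{2\omega\log n}$ standard deviations.

\item Under misspecification we still have $T_A\le\max\{u_N,S_{(l_N)}\}$. When the model is contradicted, the rule reverts to conformal calibration at level $q+\gamma_n$, and $\gamma_n\to0$.
\end{enumerate}

\subsection{Local validity via a tested plug-in region}

At lower confidence levels, the plug-in region can usually be reported without any adjustment. This construction does not split the sample.

Choose a nonempty finite set $\Psi_n\subseteq\Psi$ of size $O(n^{2r})$ that comes within $1/n$ of every point of $\Psi$ with norm at most $n$. Let $\tilde\psi$ be a point of $\Psi_n$ nearest to $\hat\psi_n$. Define $N=N_A$ and $S_{(k)}$ as before, now using all $n$ observations, and let $\widehat F_A$ be the empirical distribution function of these $N$ scores. Fix $\pi_n\in(0,1]$ and draw a single Bernoulli$(\pi_n)$ variable $I$, independent of the data. Put
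\[
\delta_N=\sqrt{2\log\{2(n+1)^{2d+1}|\Psi_n|\}/N},\qquad q_N=q+3\delta_N/\pi_n .
\]
Set $T_A=\infty$ if $N=0$ or $q_N>1$. Otherwise set
\[
T_A=\begin{cases}q,& I=0\text{ and }\widehat F_A(q)\ge q-\delta_N,\\
\max\{q,S_{(\lceil Nq_N\rceil)}\},&\text{otherwise}.\end{cases}
\]
Let $\Cplug$ be the resulting region \eqref{region}.

\begin{lem}\label{lem:valid2}
The region $\Cplug$ is box valid for every $n$.
\end{lem}

\begin{proof}
Fix $A\in\B$. Condition on which of $X_1,\ldots,X_n$ lie in $A$, and on $X_{n+1}\in A$. We may assume $N\ge1$ and $q_N\le1$. Let $F_{\psi'}$ be the distribution function of $s_{\psi'}(X,Y)$ given $X\in A$. By the inequality of \citet{massart1990}, an empirical distribution function of $N$ iid variables has uniform error above $\delta$ with probability at most $2e^{-2N\delta^2}$. A union bound over $\Psi_n$ gives
$\Prob(\|\widehat F_A-F_{\tilde\psi}\|_\infty>\delta_N)\le1/n\le\delta_N$.
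The coverage is therefore at least
\[
\E F_{\tilde\psi}(T_A)\ge\E\widehat F_A(T_A)-2\delta_N .
\]
We always have $\widehat F_A(T_A)\ge q-\delta_N$, and $\widehat F_A(T_A)\ge q_N$ when $I=1$. Hence $\E\widehat F_A(T_A)\ge q+2\delta_N$.
\end{proof}

\begin{thm}\label{thm:plug}
Suppose that Assumptions 1--4 hold, $K\to\infty$ and $\rho_n\to0$. There are constants $C_1,C_2$ such that the following hold whenever $\pi_n\ge C_1\rho_n$.
\begin{enumerate}
\item[(a)] With probability at least $1-\pi_n-O(1/n)$,
\[
\Cplug(x)=\{y:s_{\tilde\psi}(x,y)\le q\}\ \text{ for all }x\in\X,
\qquad\text{and}\qquad L(\Cplug)\le C_2r_n .
\]
\item[(b)] For each $\lambda'>0$ there is a $C$ such that $\Prob\{L(\Cplug)>C\rho_n/\pi_n\}=O(n^{-\lambda'})$.
\end{enumerate}
\end{thm}

{\bf Remarks}:
\begin{enumerate}
\item Under \eqref{regime}, let $\lambda<(1-\kappa)/2$ and take $\pi_n=n^{-\lambda}$. This gives the second line of \eqref{summary}, with overshoot at most $\lambda$. Theorems~\ref{thm:upper} and~\ref{thm:plug} thus cover every pair $(\lambda,\omega)$ except $\lambda=\omega=(1-\kappa)/2$.

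\item The rate $r_n$ cannot be improved uniformly in $\psi$, even without a validity requirement. In Gaussian linear regression with unit variance, shift the intercept by $ar_n$. The two minimal length regions differ by $2ar_n$, and the likelihood ratio has second moment $n^{a^2}$. If $a^2<\lambda$, the Cauchy--Schwarz inequality shows that no region has loss below $ar_n$ with probability $1-O(n^{-\lambda})$ at both parameter values.

\item The coverage of $\Cplug$ is an average over $I$ as well as over the sample. Theorem~\ref{thm:lower}(b) below shows that, when $\kappa>0$, every locally valid region must have an exceptional event with probability of order at least $\rho_n$.
\end{enumerate}

\subsection{Lower bounds for all locally valid regions}\label{sec:lower}

The next result holds at each fixed $P$. It applies even to a randomized region that was designed with full knowledge of $P$.

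\begin{thm}\label{thm:lower}
Suppose that Assumptions 1 and 3 hold, and let $\Chat$ be any sequence of locally valid regions.
\begin{enumerate}
\item[(a)] Assume \eqref{regime}. Let $0\le\omega\le(1-\kappa)/2$ and $\lambda>\omega$. If $\Chat$ has overshoot at most $\omega$, then for every $\zeta'<\zeta(\lambda,\omega)$,
\[
n^\lambda\,\Prob\{L(\Chat)>\zeta'\rho_n\}\to\infty .
\]
\item[(b)] Assume only that $K\ge n^{\kappa_0}$ for some $\kappa_0>0$. There is a $c>0$, not depending on $\Chat$, such that for all large $n$,
\[
\Prob\{L(\Chat)>c(\rho_n\wedge1)\}\ge c(\rho_n\wedge1).
\]
\end{enumerate}
\end{thm}

\begin{cor}\label{cor}
Suppose that Assumptions 1--4 hold, $\hat\psi_n$ is $\sqrt n$-consistent, and $w\to0$. If $w/(\log(n)/n)^{1/d}\to\infty$, there is a box valid region with $L(\Chat)=O_P(n^{-1/2})$. If $w=O\{(\log(n)/n)^{1/d}\}$, no locally valid region has $L(\Chat)\to0$ in probability.
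\end{cor}

\begin{proof}
In the first case $\rho_n\to0$. Apply Theorem~\ref{thm:plug}(a) with $\pi_n=\sqrt{\rho_n}\wedge1$. By Assumption 2 and Lemma~\ref{lem:level}(c) in the Appendix, the plug-in region has loss $O(\|\tilde\psi-\psi\|)=O_P(n^{-1/2})$. In the second case $\rho_n$ is bounded away from zero and $K\ge\sqrt n$ eventually, so Theorem~\ref{thm:lower}(b) applies.
\end{proof}

{\bf Remarks}:
\begin{enumerate}
\item Part (a) shows that every constant in Theorem~\ref{thm:upper} is optimal. When $\kappa>0$ and $\rho_n\to0$, part (b) and Theorem~\ref{thm:plug} locate the transition in \eqref{summary} more finely. It occurs at a failure probability of exact order $\rho_n$.

\item Theorem 1 of \citet{eck2019} uses cubes of width $r_n$ for $d\le2$ and $(\log(n)/n)^{1/d}$ for $d>2$. These widths give $\rho_n\asymp(\log(n)/n)^{1/4}$ for $d=1$ and $\rho_n\asymp1$ for $d\ge2$. Gaussian linear regression with unit variance and uniform predictors satisfies both their assumptions and ours. Part (b) therefore contradicts their stated rate for $\lambda>1/4$ when $d=1$, and for every $\lambda$ when $d\ge2$. Their proof bounds the fluctuation of the within-bin empirical distribution by a multiple of the bin width, whereas it is of order $\rho_n\wedge1$. The local validity of their region is not affected.

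\item That paper also describes the partition as having about $(n/\log n)^{1/d}$ cells when $d>2$, which is much coarser. For this partition, Theorem~\ref{thm:upper} gives the rate $(\log(n)/n)^{(d-1)/(2d)}$ for every $\lambda$. This equals their rate when $d=3$ and is faster by a power of $n$ when $d\ge4$. Its exponent tends to $1/2$ as $d$ grows, while theirs tends to $0$. For $\lambda<(d-1)/(2d)$, Theorem~\ref{thm:plug} improves the rate further to $r_n$.
\end{enumerate}

\subsection{Example: generalized linear models}\label{sec:glm}

Let $f_\theta(y)=h(y)\exp\{\langle g(y),\theta\rangle-\chi(\theta)\}$ be the Gaussian family, the Gamma family with shape greater than one, or the inverse Gaussian family. In each case the natural parameter ranges over an open convex set $\Theta\subset\R^2$.

\begin{prop}\label{prop:glm}
Let $p_{\psi'}(y|x)=f_{\theta(x,\psi')}(y)$, with $\Psi$ compact and convex. Suppose that $\theta:\X\times\Psi\to\Theta$ and its first two derivatives in $\psi'$ are continuous. Suppose also that, for some $c>0$,
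\begin{equation}\label{ident}
\E\|\theta(X,\psi')-\theta(X,\psi)\|^2\ge c\|\psi'-\psi\|^2\qquad\text{for all }\psi'\in\Psi .
\end{equation}
Then Assumptions 2--4 hold with $\hat\psi_n$ the maximum likelihood estimator, and $\hat\psi_n$ is $\sqrt n$-consistent.
\end{prop}

In a generalized linear model with a continuously differentiable link, the linear predictor and the dispersion are Lipschitz functions of $\theta$ on compact sets. Condition \eqref{ident} then holds whenever the regressors have a nonsingular second moment matrix. The dispersion may be unknown.

\section{Existing conformal prediction techniques}\label{sec:existing}

\subsection{Convergence to the minimal length region}

\citet{burnaev2014} compare conformal and Bayesian ridge regression intervals under a Gaussian model. \citet{chernozhukov2021} and \citet{izbicki2022} obtain asymptotically optimal regions from scores whose distribution does not depend on $x$. Such a score is what removes the bin width from our bounds. Given that score, the rate $\rho_n$ for a fixed partition follows from a union bound, and we do not claim the rate alone as new.

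More recently, \citet{conrad2026} give finite sample guarantees for localized conformal prediction. \citet{ohn2026} develops minimax rates for the coverage error and the shape of conformal highest density sets over H\"older classes. The lower bounds in that work reflect the difficulty of learning an unknown density. Those in Theorem~\ref{thm:lower} persist when the density is known, because they come from the validity requirement alone.

\subsection{Coverage on groups}

Calibration within the cells of a partition goes back to \citet{vovk2005}; see also \citet{vovk2012} and \citet{lei2014}. The maximum over overlapping groups in \eqref{region} is the device of \citet{barber2021}, who bound its cost through the VC dimension. They also mix regions at random to meet an averaged coverage constraint. \citet{gibbs2025} and \citet{aldirawi2026} develop further methods for overlapping groups, and \citet{areces2024} prove lower bounds on the order of the conditional coverage error.

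Our improvements on $\Chat_0$ use independence, and not only exchangeability. The gap between these two assumptions is studied by \citet{vovk2025}. Rule \eqref{Ttwo} is a pretest in the spirit of Hodges' estimator. In the proofs, the approximation of boxes by a grid is standard for scan statistics \citep{arias2005}, and the truncation of likelihood ratios is standard in sparse detection \citep{ingster2003}.

\section{Discussion}

Under a correct parametric model, the cost of local validity depends on the confidence with which accuracy is demanded. If a failure probability well above $\sqrt{K\log(n)/n}$ is acceptable, the plug-in region can be reported unchanged outside an event of that probability. If the failure probability must be smaller by a power of $n$, the loss is of order $\sqrt{K\log(n)/n}$, with the constant in \eqref{summary}. The dimension affects these rates only through $K$.

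Validity holds at every sample size, but the constants are asymptotic. The sequence $\xi_n$ was chosen for convenience and decays slowly, so $b_N$ should be tuned in applications. Lemma~\ref{lem:valid} holds for any deterministic choice of $b_N$. We have not determined the optimal constant for bounded $K$, where estimation and calibration errors have the same order.

\appendix
\section*{Appendix: Mathematical details}

The letters $c$ and $C$ denote positive constants that do not depend on $n$, $x$ or $A$, and that may change from line to line. Inequalities involving $n$ are asserted for $n$ sufficiently large.

\subsection*{Level sets}

Put $u_0=c_1\varepsilon_0/4$ and $C_0=2c_2+1/\varepsilon_0$. Assumption 3 implies that $q+4u_0\le1$.

\begin{lem}\label{lem:level}
Suppose that Assumption 3 holds, and that $\Delta=\sup_{x,y}|p_{\psi'}(y|x)-p_\psi(y|x)|$ is at most $\min(u_0/C_0,\varepsilon_0/4)$. Fix $x$, and write $s=s_\psi(x,\cdot)$ and $s'=s_{\psi'}(x,\cdot)$.
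\begin{enumerate}
\item[(a)] If $|v-q|<4u_0$, then $\Prob\{s(Y)\le v\mid X=x\}=v$. Also $C_P(x)=\{s\le q\}$.
\item[(b)] If $|v-q|\le u_0$, then $\{s\le v-C_0\Delta\}\subseteq\{s'\le v\}\subseteq\{s\le v+C_0\Delta\}$.
\item[(c)] If $q\le T\le q+u_0$, then
\[
\nu\big(\{s'\le T\}\triangle C_P(x)\big)\le\frac{T-q+2C_0\Delta}{t_x-(T-q+C_0\Delta)/c_1},
\]
and the denominator is at least $\varepsilon_0$.
\end{enumerate}
\end{lem}

\begin{proof}
Write $p$ and $p'$ for the two conditional densities at $x$. For $|v-q|<4u_0$, Assumption 3 gives a unique $t(v)$ with $H_x(t(v))=v$, and $|t(v)-t_x|\le|v-q|/c_1<\varepsilon_0$. We have $s(y)=H_x(p(y))$, where $H_x$ is nonincreasing and is strictly decreasing near $t(v)$. Hence $\{s\le v\}=\{p\ge t(v)\}$, which proves (a).

For (b), assume $\Delta>0$ and recall that $\nu\{p\ge t\}\le1/t$. Suppose that $s(y)\le v-C_0\Delta$, and put $t=t(v-C_0\Delta)$. Then $p(y)\ge t$, so $\{p'\ge p'(y)\}\subseteq\{p\ge t-2\Delta\}$. Since $t-2\Delta\ge t_x-\varepsilon_0\ge\varepsilon_0$,
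\[
s'(y)\le H_x(t-2\Delta)+\Delta/\varepsilon_0\le v-C_0\Delta+2c_2\Delta+\Delta/\varepsilon_0=v .
\]
Suppose instead that $s(y)>v+C_0\Delta$, and put $t=t(v+C_0\Delta)$. Then $p(y)<t$, so $\{p'\ge p'(y)\}\supseteq\{p\ge t+2\Delta\}$. Therefore
\[
s'(y)\ge H_x(t+2\Delta)-\Delta/(t+2\Delta)>v+C_0\Delta-2c_2\Delta-\Delta/\varepsilon_0=v .
\]

For (c), part (b) places the symmetric difference inside $\{q-C_0\Delta<s\le T+C_0\Delta\}$. This set has conditional probability $T-q+2C_0\Delta$, and on it $p\ge t(T+C_0\Delta)\ge t_x-(T-q+C_0\Delta)/c_1\ge\varepsilon_0$.
\end{proof}

\subsection*{Concentration results}

We use Bernstein's inequality in the following form. A sum of independent centered variables, each bounded by $1$ in absolute value and with total variance at most $\Sigma$, exceeds $\sqrt{2\Sigma z}+z$ with probability at most $e^{-z}$.

\begin{lem}\label{lem:scan}
Suppose that Assumptions 1 and 3 hold and $\rho_n\to0$. Fix $n'$ of the observations, where $n/3\le n'\le n$. Let $N_A$ count those with $X_i\in A$, and let $F_A$ be the empirical distribution function of their true scores $V_i=s_\psi(X_i,Y_i)$. Put $h_n=(\rho_n+1/\log n)^{1/2}$. For all $\lambda,M>0$ there is a $C$ such that, with probability $1-O(n^{-\lambda})$, every $A\in\B$ satisfies
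\begin{align}
|N_A-n'P_X(A)|&\le Cmh_n^2,\label{counts}\\
F_A(v)&\ge v-C\rho_n&&\text{for }|v-q|\le2u_0,\label{crude}\\
F_A(v)&\ge v-\sigma\sqrt{2\log(Kn^\lambda)/N_A}-Ch_n\rho_n&&\text{for }|v-q|\le M\rho_n.\label{sharp}
\end{align}
In particular $c_3m\le N_A\le c_4m$ on this event, where $c_3,c_4>0$ depend only on $p_X$ and $d$.
\end{lem}

\begin{proof}
Note that $\log n=m\rho_n^2$ and $K\le n$. Let $R=\lceil\log n\rceil$ and consider the grid of mesh $w/R$. For $A\in\B$, let $A^-$ be the largest open grid box inside $A$, and let $A^+$ be the smallest closed grid box containing $A$. There are at most $CKR^d$ choices for a corner and $CR^d$ choices for the side lengths, so there are at most $CKR^{2d}$ pairs $(A^-,A^+)$. Moreover $nP_X(A^+)\le Cm$ and $nP_X(A^+\setminus A^-)\le Cm/R$.

By Bernstein's inequality and a union bound, with probability $1-O(n^{-\lambda})$ the count in every set $A^-$ and $A^+\setminus A^-$ is within $Cm\rho_n$ of its mean. This gives \eqref{counts}, the bounds on $N_A$, and $N_A-N_{A^-}\le Cmh_n^2$.

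Condition on predictors for which these bounds hold, and define
\[
Z(D,v)=\sum_{i:X_i\in D}\big(v-\ind{V_i\le v}\big).
\]
By Lemma~\ref{lem:level}(a), the summands are independent and centered when $|v-q|<4u_0$. The sets $A$ and $A\setminus A^-$ cut out at most $(n+1)^{4d}$ index sets each. We may restrict $v$ to multiples of $1/n$, since rounding $v$ down decreases $Z(A,v)$ by at most $1$. A union bound over all these choices requires only $z=C\log n$ in Bernstein's inequality. In particular $Z(A,v)\le Cm\rho_n$, which is \eqref{crude}.

For \eqref{sharp}, write
\[
Z(A,v)=Z(A^-,q)+Z(A\setminus A^-,q)+\{Z(A,v)-Z(A,q)\}.
\]
The second term has variance at most $Cmh_n^2$. The third has variance at most $Cm\rho_n\le Cmh_n^2$. By the same union bound, both are at most $C(\sqrt{mh_n^2\log n}+\log n)\le Cmh_n\rho_n$ with probability $1-O(n^{-\lambda})$.

The first term involves only $CKR^{2d}$ sets, so we can take $z=\log(Kn^\lambda R^{2d})$. With probability $1-O(n^{-\lambda})$,
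\[
Z(A^-,q)\le\sigma\sqrt{2N_Az}+z
\le\sigma\sqrt{2N_A\log(Kn^\lambda)}+Cm\rho_n\frac{\log R}{\log n}+Cm\rho_n^2 .
\]
The last two terms are at most $Cmh_n\rho_n$. Dividing by $N_A$ completes the proof.
\end{proof}

The next lemma is the source of the term $-\sqrt{2\omega}$.

\begin{lem}\label{lem:rank}
Assume \eqref{regime}, and let $0<\omega\le(1-\kappa)/2$ and $0<z<\sqrt{2\omega}$. For all large $n$ and all $N\in[c_3m,c_4m]$,
\[
k_N\le\big\lceil N\big(q-z\sigma\sqrt{\log(n)/N}\big)\big\rceil .
\]
\end{lem}

\begin{proof}
Here $\kappa<1$, so $N$ grows at least as fast as a power of $n$. Since $n^\omega\rho_n\le n^{o(1)}$, we have $\gamma_n=n^{\omega+o(1)}\rho_n$. Put
\[
a=z\sigma\sqrt{\log(n)/N},\qquad k=\lceil N(q-a)\rceil,\qquad l=l_N,\qquad D=a+\sqrt{\log(n)/N}.
\]
Then $D=O(\rho_n)$, $1\le k\le Nq$ and $l\ge(N+1)(q+\gamma_n)$. It suffices to verify \eqref{G} for this $k$.

If $p<q-D$, Hoeffding's inequality gives $\Prob(U_{(k)}\le p)=\Prob\{\mathrm{Bin}(N,p)\ge k\}\le n^{-2}$. Hence
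\[
G_{N,k}(p)\ge\E U_{(l)}-n^{-2}\ge q+\gamma_n-n^{-2}\ge q .
\]

Now let $q-D\le p\le q$. Given $U_{(k)}$, the larger observations are uniform on $(U_{(k)},1)$, so
\[
\E(U_{(l)}\mid U_{(k)})=U_{(k)}+\frac{l-k}{N+1-k}(1-U_{(k)})\ge U_{(k)}+\gamma_n(1-U_{(k)}).
\]
On $\{U_{(k)}>p\}$ this is at least $p+\alpha\gamma_n$. Therefore
\[
G_{N,k}(p)\ge q-D+\alpha\gamma_n\Prob(U_{(k)}>q).
\]
Cram\'er's moderate deviation theorem \citep[Chapter VIII]{petrov1975} states that $\Prob\{\mathrm{Bin}(N,q)<Nq-t\sigma\sqrt N\}/\Phi(-t)\to1$ when $0\le t=o(N^{1/6})$, where $\Phi$ is the standard normal distribution function. With $t=z\sqrt{\log n}$ it gives
\[
\Prob(U_{(k)}>q)=\Prob\{\mathrm{Bin}(N,q)<N(q-a)\}=n^{-z^2/2+o(1)},
\]
uniformly in $N$. Thus $G_{N,k}(p)\ge q-C\rho_n+n^{\omega-z^2/2+o(1)}\rho_n\ge q$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
Let $\Delta=\sup_{x,y}|p_{\tilde\psi}(y|x)-p_\psi(y|x)|$. We have $n_0\ge\sqrt n/2$. By Assumption 2, and Assumption 4 with exponent $2\lambda$, with probability $1-O(n^{-\lambda})$,
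\begin{equation}\label{pilot}
\Delta\le C\sqrt{\log(n)/n_0}\le CK^{-1/4}\rho_n .
\end{equation}
Choose $M\ge1$ such that $\rho_n+b_N\le M\rho_n$ for all $N\ge c_3m$. Work on the intersection of \eqref{pilot} with the event of Lemma~\ref{lem:scan}, applied to the $n'=n-n_0\sim n$ calibration points.

Fix $A\in\B$ and write $N=N_A$. We first show that
\begin{equation}\label{order}
S_{(k)}\le\max\{q,\,k/N+b_N\}\qquad\text{for }1\le k\le N(q+\rho_n).
\end{equation}
Let $v$ be the right side. By Lemma~\ref{lem:level}(b), the fraction of the fitted scores in $A$ that are at most $v$ is at least $F_A(v-C_0\Delta)$. Since $h_n+K^{-1/4}=o(\xi_n)$, inequality \eqref{sharp} shows that this fraction is at least $v-b_N\ge k/N$. This proves \eqref{order}.

If $\omega=0$, put $z=0$ and apply \eqref{order} with $k=\lceil(N+1)q\rceil\le Nq+2$. If $\omega>0$, fix $z\in(0,\sqrt{2\omega})$. Lemma~\ref{lem:rank} gives $k_N\le Nq$, so \eqref{order} gives $S_{(k_N)}\le u_N$ and hence $T_A=u_N$. In both cases, using Lemma~\ref{lem:rank} once more in the second,
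\[
0\le T_A-q\le\big\{\sqrt{2(\kappa+\lambda)}-z\big\}\sigma\sqrt{\log(n)/N_A}+o(\rho_n)
\]
uniformly in $A$. The factor in braces is positive because $\lambda>\omega$.

If $x\in A\in\B$, then $A$ has volume at least $1/K$ and diameter $O(w)$. By \eqref{counts} and the uniform continuity of $p_X$, we have $N_A\ge\{1-o(1)\}mp_X(x)$ uniformly. Lemma~\ref{lem:level}(c) and \eqref{pilot} now give
\[
L(\Chat_{\lambda,\omega})\le\big\{\sqrt{2(\kappa+\lambda)}-z+o(1)\big\}\,\Gamma\rho_n .
\]
For $z$ close enough to $\sqrt{2\omega}$, the right side is below $\zeta'\rho_n$.

It remains to bound the overshoot. Fix $\lambda'>0$, and use \eqref{pilot}, \eqref{counts} and \eqref{crude} with $\lambda'$ in place of $\lambda$. Lemma~\ref{lem:level}(b) and \eqref{crude} give $S_{(k)}\le k/N+C\rho_n$ for $k=\lceil(N+1)q\rceil$ and for $k=l_N$. When $\omega>0$ we also have $u_N\le q+C\rho_n$. Hence $0\le T_A-q\le Cn^\omega\rho_n$ and $T_A-q=o(1)$, uniformly in $A$. Lemma~\ref{lem:level}(c) gives $L(\Chat_{\lambda,\omega})\le Cn^\omega\rho_n$ with probability $1-O(n^{-\lambda'})$. For $\omega=0$, this paragraph does not use $K\to\infty$.
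\end{proof}

\subsection*{Proof of Theorem~\ref{thm:plug}}

\begin{proof}
Apply Lemma~\ref{lem:scan} with $n'=n$. On its event, $c\rho_n\le\delta_{N_A}\le C\rho_n$ for all $A\in\B$, with constants that do not depend on the exponent in the lemma. Choose $C_1$ so large that $q_{N_A}\le q+u_0/2$ whenever $\pi_n\ge C_1\rho_n$.

(a) By Assumptions 2 and 4 and the choice of $\Psi_n$, there is a $C'$ such that $\Delta=\sup_{x,y}|p_{\tilde\psi}(y|x)-p_\psi(y|x)|\le C'r_n$ with probability $1-O(1/n)$. Let $v_n=q-C_0C'r_n$, which is deterministic. Given the predictors, Hoeffding's inequality shows that a fixed box with $N\ge1$ points has $F_A(v_n)<v_n-\delta_N/2$ with probability at most $e^{-N\delta_N^2/2}\le(n+1)^{-2d-1}$. There are at most $(n+1)^{2d}$ index sets. By Lemma~\ref{lem:level}(b), with probability $1-O(1/n)$ every $A\in\B$ therefore satisfies
\[
\widehat F_A(q)\ge F_A(v_n)\ge q-C_0C'r_n-\delta_{N_A}/2\ge q-\delta_{N_A}.
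\]
The last step uses $r_n=o(\rho_n)$. If in addition $I=0$, then $T(x)=q$ for all $x$, and Lemma~\ref{lem:level}(c) bounds the loss by $2C_0C'r_n/\varepsilon_0$.

(b) With probability $1-O(n^{-\lambda'})$ we have $\Delta\le Cr_n$, \eqref{counts} and \eqref{crude}. As in the preceding proof, $S_{(\lceil Nq_N\rceil)}\le q_N+C\rho_n$. Thus $0\le T_A-q\le\min(u_0,C\rho_n/\pi_n)$ for either value of $I$, and Lemma~\ref{lem:level}(c) applies.
\end{proof}

\subsection*{Preliminaries for the proof of Theorem~\ref{thm:lower}}

In this subsection and the next, $L$ denotes \eqref{loss} with the supremum replaced by the essential supremum. This is measurable and no larger than the original loss, so it suffices to prove the theorem for it.

Let $0<\delta\le\min(\alpha,q)/2$. Define $Q_j$ by the density
\[
\frac{dQ_j}{dP}(x,y)=\begin{cases}
1-\delta/q,& x\in A_j,\ y\in C_P(x),\\
1+\delta/\alpha,& x\in A_j,\ y\notin C_P(x),\\
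1,& x\notin A_j .\end{cases}
\]
The law of $X$ is unchanged, and $C_P$ has coverage $q-\delta$ on $A_j$. Write $\Prob_j$ and $\E_j$ for iid sampling from $Q_j$, and put $\Lambda_j=\prod_{i\le n}(dQ_j/dP)(X_i,Y_i)$. For fixed $\tau>0$,
\begin{equation}\label{moment}
\E_j\Lambda_j^\tau=\E\Lambda_j^{1+\tau}=\{1+P_X(A_j)\phi_\tau(\delta)\}^n\le\exp\{nP_X(A_j)\phi_\tau(\delta)\},
\end{equation}
where
\[
\phi_\tau(\delta)=\alpha(1+\delta/\alpha)^{1+\tau}+q(1-\delta/q)^{1+\tau}-1
=\frac{\tau(1+\tau)\delta^2}{2\sigma^2}+O(\delta^3).
\]

\begin{lem}\label{lem:repay}
If $\Chat$ is valid on $A_j$ and $t_x\le\bar t$ on $A_j$, then
$\E_j\min\{1,(1+\delta/\alpha)\bar tL\}\ge\delta$.
\end{lem}

\begin{proof}
For $x\in A_j$, the conditional density under $Q_j$ is at most $(1+\delta/\alpha)\bar t$ outside $C_P(x)$. For almost every such $x$, the conditional $Q_j$-probability of $\Chat(x)$ is thus at most $q-\delta+\min\{1,(1+\delta/\alpha)\bar tL\}$. By validity under $Q_j$, its average over $x\in A_j$, the sample and the auxiliary randomness is at least $q$.
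\end{proof}

The next lemma transfers an event back to $P$. It allows the region in each bin to depend on the data in all bins.

\begin{lem}\label{lem:change}
Let $\J\subseteq\{1,\ldots,K\}$ be nonempty, let $b>0$, and let $B$ be an event with $\Prob(B)=\eta$. Then, with the convention $0\log(1/0)=0$,
\[
\frac1{|\J|}\sum_{j\in\J}\Prob_j(B)\le\max_{j\in\J}\Prob_j(\Lambda_j>b)+2\eta+\frac b{|\J|}\,\eta\log\frac1\eta .
\]
\end{lem}

\begin{proof}
Let $\beta=b/|\J|$ and $W=|\J|^{-1}\sum_{j\in\J}\Lambda_j\ind{\Lambda_j\le b}$. The left side is at most $\max_j\Prob_j(\Lambda_j>b)+\E(W\mathbf 1_B)$. The bins are disjoint, so under $P$ the $\Lambda_j$ are independent with mean one, given the predictors. Conditionally, $W/\beta$ is then a sum of independent variables in $[0,1]$ with total mean at most $1/\beta$. Since $e^u\le1+2u$ on $[0,1]$, we get $\E e^{W/\beta}\le e^{2/\beta}$. If $\eta>0$, Jensen's inequality gives
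\[
\E(W\mid B)\le\beta\log\E(e^{W/\beta}\mid B)\le2+\beta\log(1/\eta).\qedhere
\]
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
(a) We may assume $\zeta'>0$. Choose $a>0$, $z>0$ and $\omega'$ such that
\[
\zeta'<a\Gamma,\qquad a+z<\sqrt{2(\kappa+\lambda)},\qquad\omega<\omega'<\min(\lambda,z^2/2).
\]
By continuity, a maximizer in the definition of $\Gamma$ has a neighborhood in $\X$ on which $t_x\le\bar t$ and $p_X\le\bar p$, where $\zeta'<a\sigma/(\bar t\sqrt{\bar p})$. Let $\J$ index the bins inside this neighborhood. Since $w\to0$, we have $|\J|\ge cK$.

Set $\delta=a\sigma\rho_n/\sqrt{\bar p}$. Then $\delta\to0$ and $nP_X(A_j)\delta^2/\sigma^2\le a^2\log n$ for $j\in\J$. By \eqref{moment}, uniformly in $j\in\J$,
\begin{equation}\label{moment2}
\E_j\Lambda_j^\tau\le n^{\tau(1+\tau)a^2/2+o(1)}.
\end{equation}

Let $B=\{L>\zeta'\rho_n\}$ and $B'=\{L\wedge1>n^{\omega'}\rho_n\}$. By the overshoot condition, $\Prob(B')$ decays faster than every power of $n$. The Cauchy--Schwarz inequality and \eqref{moment2} with $\tau=1$ give $\Prob_j(B')\le\{\E\Lambda_j^2\,\Prob(B')\}^{1/2}=o(\delta)$. Outside $B$ we have $(1+\delta/\alpha)\bar tL\le(1-c)\delta$, by the choice of $\bar t$ and $\bar p$. Lemma~\ref{lem:repay} therefore gives
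\[
\delta\le(1-c)\delta+Cn^{\omega'}\rho_n\Prob_j(B)+o(\delta),
\]
so that
\begin{equation}\label{power}
\Prob_j(B)\ge cn^{-\omega'}\qquad\text{for all }j\in\J .
\end{equation}

Take $b=n^{a^2/2+az}$. Markov's inequality and \eqref{moment2} with $\tau=z/a$ give $\Prob_j(\Lambda_j>b)\le n^{-z^2/2+o(1)}$. Suppose that $\Prob(B)=O(n^{-\lambda})$ along a subsequence. Along that subsequence, Lemma~\ref{lem:change} gives
\[
\frac1{|\J|}\sum_{j\in\J}\Prob_j(B)\le n^{-z^2/2+o(1)}+O(n^{-\lambda})+n^{a^2/2+az-\kappa-\lambda+o(1)} .
\]
The last exponent satisfies
\[
a^2/2+az-\kappa-\lambda=(a+z)^2/2-(\kappa+\lambda)-z^2/2<-z^2/2 .
\]
All three terms are thus $o(n^{-\omega'})$, which contradicts \eqref{power}.

(b) Take $\J=\{1,\ldots,K\}$, $\bar t=\max_xt_x$, $b=\sqrt K$, $\tau=4/\kappa_0$ and $\delta=a(\rho_n\wedge1)$. For $a\le\min(\alpha,q)/2$ we have $nP_X(A_j)\phi_\tau(\delta)\le Ca^2\log n$, with $C$ independent of $a$. Fix such an $a>0$ with $Ca^2\le1$. Then \eqref{moment} gives $\Prob_j(\Lambda_j>b)\le nK^{-\tau/2}\le1/n$.

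Let $B=\{L>\delta/(4\bar t)\}$ and $\eta=\Prob(B)$. Lemma~\ref{lem:repay} gives $\Prob_j(B)\ge\delta/2$ for every $j$. By Lemma~\ref{lem:change} and the inequality $\eta\log(1/\eta)\le\eta\log n+1/n$,
\[
\delta/2\le1/n+2\eta+K^{-1/2}(\eta\log n+1/n)\le2/n+3\eta .
\]
Since $n\delta\ge anr_n\to\infty$, it follows that $\eta\ge\delta/7$.
\end{proof}

\subsection*{Proof of Proposition~\ref{prop:glm}}

\begin{proof}
Let $\Theta_0$ be the convex hull of the range of $\theta$. It is a compact subset of $\Theta$. In each of the three families, $\nabla_\theta f_\theta(y)=\{g(y)-\nabla\chi(\theta)\}f_\theta(y)$ is bounded over $\theta\in\Theta_0$ and $y$ in the support. For the Gamma family this uses the fact that the shape is bounded away from one on $\Theta_0$. Assumption 2 follows.

Each $f_\theta$ is smooth on its support and tends to zero at both ends. Its derivative in $y$ vanishes only at its unique mode. For $0<t<\max f_\theta$, the set $\{f_\theta\ge t\}$ is thus an interval $[y_-,y_+]$. By the implicit function theorem, the endpoints are continuously differentiable in $(\theta,t)$. The probability of the interval decreases from one to zero as $t$ increases, with derivative
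\[
-t\big\{1/|f_\theta'(y_-)|+1/|f_\theta'(y_+)|\big\}<0 .
\]
The level at which this probability equals $q$ is therefore continuous in $\theta$, and compactness of $\Theta_0$ gives Assumption 3.

Let $M_n(\psi')$ be the average of $\langle g(Y_i),\theta(X_i,\psi')\rangle-\chi\{\theta(X_i,\psi')\}$, let $M=\E M_n$, and let $D_n=\sup_\Psi\|\nabla(M_n-M)\|$. The matrix $\nabla^2\chi$ is uniformly positive definite on $\Theta_0$. With \eqref{ident}, this gives $M(\psi)-M(\psi')\ge c\|\psi'-\psi\|^2$. Since $M_n(\hat\psi_n)\ge M_n(\psi)$ and $\Psi$ is convex,
\[
c\|\hat\psi_n-\psi\|^2\le(M_n-M)(\hat\psi_n)-(M_n-M)(\psi)\le D_n\|\hat\psi_n-\psi\| .
\]
It remains to bound $D_n$. The first two derivatives of each summand are bounded by $C\{1+\|g(Y_i)\|\}$. This variable is subexponential, because $\Theta_0$ is a compact subset of the interior of the natural parameter space. Apply Bernstein's inequality for subexponential variables on a $1/n$-net of $\Psi$ with $O(n^r)$ points. With probability $1-O(n^{-\lambda})$, it gives $\|\nabla(M_n-M)\|\le Cr_n$ on the net. The same inequality gives $n^{-1}\sum_i\|g(Y_i)\|\le C$, which bounds the Lipschitz constant of $\nabla(M_n-M)$. Hence $D_n\le Cr_n$ with probability $1-O(n^{-\lambda})$, and Assumption 4 holds.

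Finally, a class that is Lipschitz in a bounded Euclidean parameter, with a square integrable envelope and Lipschitz coefficient, is Donsker \citep[Example 19.7]{vaart1998}. Applied to the gradients, this gives $D_n=O_P(n^{-1/2})$.
\end{proof}

\end{document}
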